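# Thermalization with average conservation of noncommuting charges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system can thermalize while conserving the average energy of every initial state: the thermal quantum channel of Faist and Khatri for this constraint measures the energy and prepares the matching Gibbs state. With several noncommuting charges, exact average conservation can leave only the identity channel. We determine how far the conservation laws must be relaxed to restore thermalization. For any fixed number of few-body charges on $n$ sites, of bounded strength per site, we construct a channel that makes a measurement, prepares a generalized Gibbs state, and changes the average charges of every input by $O(\log n)$. The bound improves to $O(\log n/\log\log n)$ for finite-range charges on a chain and to $O(1)$ for single-site charges. All three orders are optimal in the worst case: for suitable pairs of charges, every channel whose violation is a small fraction of these values approximately transmits a qubit. When the allowed violation is large compared with our bounds, measure-and-prepare channels attain the maximum channel entropy up to a factor close to one. Our main tool is a dimension-free dilation theorem for arbitrary Hermitian matrices.

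---

Jaynes' principle assigns a thermal state to any list of conserved charges, whether or not they commute [1]. The noncommuting case has grown into a subject of its own [2,3]. Faist and Khatri recently extended the principle from states to dynamics, defining a *thermal quantum channel* as a channel of maximal entropy under given constraints [4,5]. In their central example, the average energy of every input must be conserved. The resulting channel measures the energy and prepares the Gibbs state with the measured value.

Here, we ask for the noncommuting version of this example. Can a channel output only thermal states, and keep only classical memory of its input, while conserving several noncommuting charges on average?

If conservation is exact, the answer is generally no. By a theorem of Arveson, a unital completely positive map that fixes a generating set of a full matrix algebra is the identity [6]. Two local charges can form such a set, and then the thermal channel does not thermalize at all. Bluhm, Rauber and Wolf showed by compactness that this obstruction survives sufficiently small errors [7]. The question is therefore how large a violation is needed.

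The natural guess is $\sqrt n$, the size of typical charge fluctuations on $n$ sites. A joint measurement of the charges has noise of this order. Its outcome may then be a list of values that no state possesses, and moving the outcome back into the physical range biases it. We show that the true worst-case cost is logarithmic in $n$, and we find its exact order in three settings.

Earlier methods give weaker or more special statements. Commuting approximations of macroscopic observables [8,9] give a violation $o(n)$, and Hastings' joint measurement of almost commuting operators [10] gives $O(\sqrt n)$. Coherent states [11] and de Finetti theorems [12] give a constant that depends on the local dimension, but only for permutation-invariant charges. General dilation theorems [13,14] enlarge the range of the charges by a constant factor, which here means an extensive violation. We know of no previous logarithmic bound for interacting charges, and of no lower bound that grows with $n$.

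We begin with the setting and our three theorems. We then give examples, outline the two constructions, and discuss what remains open. The Appendix contains the complete proofs.

*Setting.—* Let $Q=(Q_1,\dots,Q_J)$ be Hermitian operators on a finite-dimensional system $A$. We write $\langle Q\rangle_\rho\in\mathbb R^J$ for their expectation values and $|\cdot|$ for the Euclidean norm. Logarithms are natural. The attainable values form a compact convex set $W=\{\langle Q\rangle_\rho\}$.

For $q\in W$, let $\gamma(q)$ be the unique state of maximal entropy with charges $q$, and let $s(q)$ be its entropy. The function $s$ is concave and nonnegative. In the interior of $W$, the state $\gamma(q)$ has the generalized Gibbs form $e^{-\mu\cdot Q}/\operatorname{tr}e^{-\mu\cdot Q}$.

A channel $\mathcal N$ from $A$ to $B\simeq A$ has *tolerance* $\Lambda$ if

$$
\bigl|\langle Q\rangle_{\mathcal N(\rho)}-\langle Q\rangle_\rho\bigr|\le\Lambda\qquad\text{for all states }\rho. \tag{1}
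$$

Following refs. [4,5], a thermal channel $\mathcal T_\Lambda$ is any maximizer, subject to (1), of the channel entropy $S(\mathcal N)=\min_{\phi_{AR}}S(B|R)_{\mathcal N(\phi)}$ [15]. A thermal channel with respect to a fixed pure input $\phi_{AR}$, written $\mathcal T^{(\phi)}_\Lambda$, maximizes $S(B|R)_{\mathcal N(\phi)}$ instead.

We call a channel *Gibbs-preparing* if it has the form

$$
\mathcal G(\rho)=\sum_i\operatorname{tr}(M_i\rho)\,\gamma(q_i), \tag{2}
$$

for a finite POVM $\{M_i\}$ and points $q_i\in W$.

Suppose that $A$ consists of $n\ge16$ sites of dimension $d$. The charges are *$k$-local with strength $g$* if $Q_j=\sum_IQ_{j,I}$, where each $Q_{j,I}$ is Hermitian and acts on a nonempty set $I$ of at most $k$ sites, and

$$
\sum_j\sum_{I\ni i}\|Q_{j,I}\|\le g\qquad\text{for every site }i.
$$

No geometry is assumed. We speak of a *chain* if the sites lie on a line and every $I$ is an interval.

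Our upper bounds depend on a single quantity, which we call the *bandwidth* of the charges:

$$
\omega(Q)=\inf_{\kappa>0}\frac{\log\bigl(e+\kappa N(\kappa)\bigr)}{\kappa},\qquad
N(\kappa)=\max_{|u|\le\kappa,\ |v|\le1}\bigl\|e^{u\cdot Q}\,(v\cdot Q)\,e^{-u\cdot Q}\bigr\|, \tag{3}
$$

with $u,v\in\mathbb R^J$. It measures how much the application of one charge can change the value of another. It vanishes for commuting charges.

*Main technical result.—* Our result has three parts. First, a tolerance proportional to the bandwidth always suffices.

**Theorem 1.** *For any Hermitian $Q_1,\dots,Q_J$, there is a Gibbs-preparing channel with tolerance*

$$
\Lambda_0=22\,(J+2)^3\,\omega(Q).
$$

*If the charges are $k$-local with strength $g$, then for every local dimension,*

$$
\omega(Q)\le
\begin{cases}
4gk\log n&\text{in general},\\
8gk\log n/\log\log n&\text{for a chain},\\
2g&\text{if }k=1.
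\end{cases} \tag{4}
$$

The same channel works for all inputs, including ground states and macroscopic superpositions. No spectral gap, symmetry or decay of correlations is assumed.

Second, none of the three orders in $n$ can be improved.

**Theorem 2.** *Consider any of the following cases:*

- *(a) finite-range charges on a $\sqrt n\times\sqrt n$ square lattice, with $f(n)=\log n$;*
- *(b) a chain, with $f(n)=\log n/\log\log n$;*
- *(c) single-site charges, with $f(n)=1$.*

*For all sufficiently large $n$, there are two such charges on $n$ qubits with $k\le5$ and $g=5$, a two-dimensional subspace $\mathcal C$, and a decoding channel $\mathcal D$ such that every channel $\mathcal N$ with tolerance $\Lambda$ obeys*

$$
\bigl\|(\mathcal D\circ\mathcal N-\mathrm{id})|_{\mathcal C}\bigr\|_\diamond\le c_0\sqrt{\Lambda/f(n)}. \tag{5}
$$

*Here $c_0$ is an absolute constant. If $\Lambda<f(n)/c_0^2$, then $\mathcal N$ is not entanglement breaking, and some output of $\mathcal N$ is not a mixture of the states $\gamma(q)$.*

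Thus each of the two features of (2), classical memory and thermal outputs, separately requires the tolerance of Theorem 1 in the worst case, up to a constant factor.

Third, Gibbs-preparing channels nearly solve the maximum channel entropy problem. Define

$$
s_*(\Lambda)=\inf_{q\in W}\ \max\{s(q'):q'\in W,\ |q'-q|\le\Lambda\}.
$$

**Theorem 3.** *(i) For any charges and any $\Lambda>\Lambda_0$, there is a Gibbs-preparing channel $\mathcal G$ with tolerance $\Lambda$ such that*

$$
\Bigl(1-\frac{\Lambda_0}{\Lambda}\Bigr)s_*(\Lambda)\le S(\mathcal G)\le S(\mathcal T_\Lambda)\le s_*(\Lambda). \tag{6}
$$

*(ii) For $k$-local charges with strength $g$, let $\Lambda_1=528(J+3)^3gk\log n$. There is one Gibbs-preparing channel $\mathcal G$ with tolerance $\Lambda_1$ that has the following property. Let $\Lambda\ge\Lambda_1$. Let $\phi_{AR}$ be a pure state with charges $q$ and total variance $V=\sum_j\operatorname{Var}_\phi(Q_j)$, and suppose that $W$ contains the ball of radius $\delta n>0$ around $q$. Put*

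$$
\Delta=\frac{\log d}{\delta}\Bigl(\Lambda+\sqrt{V+3gn\Lambda_1}\Bigr).
$$

*Then $S(B|R)_{\mathcal G(\phi)}$ is within $\Delta$ of the maximum over channels with tolerance $\Lambda$. Moreover,*

$$
D\bigl(\mathcal N(\phi_{AR})\,\big\|\,\gamma(q)\otimes\phi_R\bigr)\le\Delta \tag{7}
$$

*for $\mathcal N=\mathcal G$ and for every $\mathcal N=\mathcal T_\Lambda^{(\phi)}$.*

Part (i) estimates the entropy of the thermal channel from entropies of thermal states alone. In part (ii), take $V=O(n)$ and $\Lambda=\Lambda_1$, with the other parameters fixed. Then $\Delta=O(\sqrt{n\log n})$, so the output has subextensive correlations with the reference.

*Examples.—* For commuting charges, $\Lambda_0=0$. We recover the existence of an exactly conserving Gibbs-preparing channel, as in the energy example of ref. [4].

Next, consider a qubit chain with

$$
Q_1=\sum_i\sigma^z_i\sigma^z_{i+1}+\sum_ih_i\sigma^z_i,\qquad Q_2=\sum_i\sigma^x_i,
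$$

and generic fields $h_i\in[-1,1]$. The spectrum of $Q_1$ is nondegenerate and $Q_2$ connects its eigenvectors, so the two charges generate the full matrix algebra. Hence $\mathcal T_0=\mathrm{id}$ and $S(\mathcal T_0)=-n\log2$. By Theorem 1, a tolerance $O(\log n/\log\log n)$ already makes the entropy of the thermal channel nonnegative.

Conservation can be made exact if the output is slightly larger than the input. Proposition A below gives an exactly unbiased measurement whose outcomes lie within $\Lambda_0$ of $W$. For each $j$, add $\lceil\Lambda_0/g\rceil$ output qubits, each contributing $g\sigma^z$ to $Q_j$, and store the discrepancy in their polarization. For fixed $J$ and $k$, this uses $O(\log n)$ extra qubits.

Finally, couple an impurity of any finite dimension to $A$ through

$$
H=X_0\otimes\mathbb 1+\sum_jX_j\otimes Q_j,
$$

with Hermitian $X_0,\dots,X_J$ and $\|\sum_{j\ge1}v_jX_j\|\le|v|$ for all $v\in\mathbb R^J$. Proposition A gives $H=\sum_i(X_0+\tilde q_i\cdot X)\otimes M_i$. If $E_{\rm prod}$ is the least energy of a state that is a product between the impurity and $A$, each first factor is at least $E_{\rm prod}-\Lambda_0$. Entanglement with the impurity therefore lowers the ground energy by at most $\Lambda_0$, whatever $X_0$ is.

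*Construction of the thermalizing channel.—* We need a POVM with mean $Q$ and outcomes in a slightly enlarged set $W_\Lambda$. For commuting charges, this amounts to writing each point of $W$ as an average of points of $W_\Lambda$. We choose weights that come from an integration by parts over all affine functions that are nonnegative on $W_\Lambda$. Each weight involves only one linear combination of the charges, so it remains a well-defined positive operator when they do not commute.

Noncommutativity produces an error term. We bound it relative to the room available around each outcome, in every direction at once, and absorb it by splitting the outcome into nearby ones. The weights sum to an operator $Z$ that still has to be normalized. Conjugation by $Z^{-1/2}$ would distort the mean. We instead invert the map $M\mapsto ZM+MZ$, whose inverse preserves positivity and gives exactly the right mean.

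*Construction of the protected qubit.—* We use clusters of $K$ qubits arranged on a tree, where a qubit can be excited only after its children are. An excited root signals that the entire cluster is excited. A local operator at the root can then act on the ground state as an excitation of energy about $K$, with a very small amplitude.

Intuitively, many such clusters behave like one oscillator of frequency $K$, and measuring that oscillator costs energy of order $K$. The number of clusters needed is at most $e^{O(K\log K)}$ for a path and $e^{O(K)}$ for a suitable planar tree. This produces the two scales in Theorem 2.

*Methods and main technical advances.—* The upper bound uses the Koszul–Vinberg characteristic function of a cone [16]. In the commuting case, the integration by parts is related to the Diaconis–Ylvisaker identity for conjugate priors [17] and to barycentric coordinates on convex sets [18]. The new step is its operator version, Proposition A. Its dual form is an analogue of the sharp Gårding inequality for systems [19], without an underlying phase space.

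The bounds (4) follow from standard imaginary-time commutator estimates [20,21], which we rederive. The use of branching lattice trees to separate one dimension from two goes back to Bouch's work on complex-time evolution [22]. Our lower bound turns this mechanism into a protected qubit.

*Discussion.—* Noncommuting charges can forbid thermalization entirely under exact average conservation. For a fixed number of local charges, a logarithmic tolerance always removes the obstruction. The worst-case tolerance distinguishes interacting from noninteracting charges, and chains from planes, although all of them have typical fluctuations of order $\sqrt n$.

Several questions remain. The charges in Theorem 2 depend on $n$, and we do not know whether a fixed translation-invariant interaction can require an unbounded tolerance. We have not optimized the dependence on $J$, and we make no claim that the measurement can be implemented efficiently. Theorem 3 shows that Gibbs-preparing channels are nearly optimal, but it does not identify the exact maximizers.

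## Appendix: Technical statements and proofs

### A. The dilation theorem

Let $W_\Lambda$ be the set of points within distance $\Lambda$ of $W$.

**Proposition A.** *There are a finite POVM $\{M_i\}$ and points $\tilde q_i\in W_{\Lambda_0}$ such that $Q=\sum_i\tilde q_iM_i$.*

Choose $q_i\in W$ with $|q_i-\tilde q_i|\le\Lambda_0$. The channel (2) then has tolerance $\Lambda_0$, which proves the first claim of Theorem 1.

Put $c_J=22(J+2)^3$. Fix $\kappa>0$, write $N=N(\kappa)$, and set

$$
\Lambda=c_J\,\kappa^{-1}\log(e+\kappa N).
$$

It suffices to prove the proposition with $W_\Lambda$ in place of $W_{\Lambda_0}$. Indeed, Carathéodory's theorem bounds the number of outcomes independently of $\kappa$, so we can pass to the infimum in (3) by compactness.

Define the closed pointed cone and its dual,

$$
C=\{t(1,q):t\ge0,\ q\in W_\Lambda\}\subset\mathbb R^{J+1},\qquad C^*=\{y:y\cdot x\ge0\ \text{for all }x\in C\}.
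$$

Both have nonempty interior. Write $y=(y_0,y')$ and $\hat Q=(\mathbb 1,Q_1,\dots,Q_J)$. By the definition of $W_\Lambda$,

$$
y\cdot\hat Q\ \ge\ \Lambda|y'|\,\mathbb 1\qquad(y\in C^*). \tag{8}
$$

Since $\{1\}\times W$ is a compact subset of the interior of $C$, there is also $\theta>0$ with $y\cdot\hat Q\ge\theta|y|\mathbb 1$ on $C^*$.

For $y$ in the interior of $C^*$, let

$$
w(y)=\Bigl(\int_Ce^{-y\cdot x}dx\Bigr)^{-1},\qquad b(y)=\nabla\log w(y).
$$

Set $w=0$ elsewhere.

**Lemma 1.** *The point $b(y)$ is interior to $C$, and*

$$
\ell\cdot x\le\bigl(\ell\cdot b(y)\bigr)(y\cdot x)\qquad\text{for all }x\in C,\ \ell\in C^*. \tag{9}
$$

*The function $w$ is locally Lipschitz on $\mathbb R^{J+1}$, with $w=O(|y|^{J+1})$ and $\nabla w=O(|y|^J)$.*

*Proof.* The vector $b(y)$ is the mean of the probability density $w(y)e^{-y\cdot x}$ on $C$. Under this density, $x=tz$, where $z$ is uniform on the $J$-dimensional section $\{z\in C:y\cdot z=1\}$ and $t$ is independent of $z$ with mean $J+1$. Hence $b(y)=(J+1)\bar z$, where $\bar z$ is the centroid of the section.

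Minkowski's centroid inequality [23] states that a $J$-dimensional convex body with centroid $\bar z$ contains $\bar z-(z-\bar z)/J$ whenever it contains $z$. Applying $\ell$ gives $\ell\cdot z\le(J+1)\,\ell\cdot\bar z$, which is (9).

Next, $1/w(y)=(J+1)!\operatorname{vol}(C_y)$, where $C_y=\{x\in C:y\cdot x\le1\}$. For $|y|\le1$, the convex set $C_y$ contains a fixed ball. Therefore $1/w(y)\ge\text{const}\cdot(1+|z|)$ for every $z\in C_y$. Taking $z=\bar z$ shows that $w$ and $\nabla w=wb$ are bounded for $|y|\le1$.

If $y$ tends to a boundary point $y^*$ of $C^*$, choose a nonzero $x\in C$ with $y^*\cdot x=0$. Taking $z=x/(y\cdot x)$ shows that $w(y)\to0$. The claims follow because $w$ is homogeneous of degree $J+1$. ∎

Let $H_y=\mathbb 1+y\cdot\hat Q$. The next lemma is the only place where the bandwidth enters.

**Lemma 2.** *Let $y$ be interior to $C^*$, and let $\ell\in C^*$ satisfy $\ell\cdot b(y)=1$. Put $H=H_y$ and $G=H^{-1/2}(\ell\cdot\hat Q)H^{-1/2}$. For every integer $r$ with $|r|\le J+2$,*

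$$
\|H^rGH^{-r}-G\|\le 2e(J+2)/c_J.
$$

*Proof.* Apply (9) with $x=(1,\langle Q\rangle_\rho)$ for every state $\rho$. Together with (8), this gives

$$
\Lambda|\ell'|\,\mathbb 1\le\ell\cdot\hat Q\le H.
$$

Thus $\|G\|\le1$, and the least eigenvalue $h$ of $H$ satisfies $h\ge\Lambda\max(|y'|,|\ell'|)$.

Consider the entire function $G(z)=e^{izH/h}Ge^{-izH/h}$. Its norm depends only on $\operatorname{Im}z$ and is at most $1$ on the real axis. The scalar parts of $H$ and $\ell\cdot\hat Q$ cancel in

$$
G(z)-G=H^{-1/2}\Bigl[e^{iz\,y'\cdot Q/h}(\ell'\cdot Q)e^{-iz\,y'\cdot Q/h}-\ell'\cdot Q\Bigr]H^{-1/2}.
$$

For $|\operatorname{Im}z|\le\kappa\Lambda$, we have $|\operatorname{Im}z|\,|y'|/h\le\kappa$. Since $\kappa\Lambda\ge c_J\ge2$,

$$
\|G(z)-G\|\le2N|\ell'|/h\le2N/\Lambda\le\kappa N.
$$

The three-lines theorem, applied to each half of this strip, gives

$$
\|G(z)\|\le(e+\kappa N)^{|\operatorname{Im}z|/(\kappa\Lambda)}=e^{|\operatorname{Im}z|/c_J}.
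$$

Cauchy's estimate on the circle $|z|=c_J$ now yields $\|\operatorname{ad}_H^j(G)\|\le e\,j!\,(h/c_J)^j$. For $r\ge0$,

$$
H^rGH^{-r}=\sum_{j=0}^r\binom rj\operatorname{ad}_H^j(G)\,H^{-j}.
$$

Hence $\|H^rGH^{-r}-G\|\le e\sum_{j\ge1}(r/c_J)^j\le2er/c_J$. Negative $r$ follows by taking adjoints. ∎

*Proof of Proposition A.* Regard a $(J+1)$-tuple of Hermitian operators as an element of $\mathbb R^{J+1}\otimes\operatorname{Herm}(A)$. Let $\mathcal K$ be the set of finite sums $\sum_ix_i\otimes M_i$ with $x_i\in C$ and $M_i\ge0$. This convex cone is closed, because it has the compact base $\operatorname{conv}\{(1,q)\otimes\rho\}$, with $q\in W_\Lambda$ and $\rho$ a state. It is invariant under conjugation of all components by one operator. The proposition is equivalent to $\hat Q\in\mathcal K$.

*Step 1: integration by parts.* Put $a=J+2$ and $m=2a-1$. By Lemma 1, the function $w(y)H_y^{-m}$, extended by zero, is locally Lipschitz. It and its gradient are $O(|y|^{-J-2})$ at infinity, so both are integrable. Its gradient therefore integrates to zero:

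$$
\int w(y)\Bigl[b(y)\otimes H_y^{-m}-\sum_{j=1}^mH_y^{-j}\hat QH_y^{j-m-1}\Bigr]dy=0. \tag{10}
$$

Define the positive definite operator $Z=m\int w(y)H_y^{-m-1}dy$. Adding (10) to $\frac12(Z\hat Q+\hat QZ)$ gives

$$
\tfrac12(Z\hat Q+\hat QZ)=\int w(y)\,H_y^{-m/2}\bigl[b(y)\otimes\mathbb 1+Y(y)\bigr]H_y^{-m/2}\,dy. \tag{11}
$$

Here, with $\hat G_r=H_y^{\,r-1/2}\hat QH_y^{-r-1/2}$,

$$
Y(y)=\frac m2\bigl(\hat G_a+\hat G_{-a}\bigr)-\sum_{r=-(a-1)}^{a-1}\hat G_r .
$$

The components of $Y(y)$ are Hermitian. The coefficients in this expression sum to zero, and their absolute values sum to $2m$. Lemma 2 therefore gives, for every $\ell\in C^*$,

$$
\|\ell\cdot Y(y)\|\le\frac{4ema}{c_J}\,\ell\cdot b(y)\le\frac{\ell\cdot b(y)}{J+1}. \tag{12}
$$

*Step 2: absorbing the error.* Fix $y$ and omit it from the notation. Consider the symmetric convex body

$$
\mathcal O=\{v:b\pm v\in C\}=\{v:|\ell\cdot v|\le\ell\cdot b\ \text{for all }\ell\in C^*\}.
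$$

Choose $v_0,\dots,v_J\in\mathcal O$ with maximal $|\det(v_0,\dots,v_J)|$. By Cramer's rule, every point of $\mathcal O$ has coordinates in $[-1,1]$ in this basis.

Expand $Y=\sum_jv_j\otimes Y_j$. By (12), the expectation of $Y$ in any state belongs to $\mathcal O/(J+1)$. Hence $\|Y_j\|\le1/(J+1)$, and

$$
b\otimes\mathbb 1+Y=\sum_{j=0}^J\sum_\pm(b\pm v_j)\otimes\frac12\Bigl(\frac{\mathbb 1}{J+1}\pm Y_j\Bigr)\in\mathcal K.
$$

Since $\mathcal K$ is a closed convex cone, (11) shows that $Z\hat Q+\hat QZ\in\mathcal K$.

*Step 3: normalization.* Because $Z$ is positive definite,

$$
\hat Q=\int_0^\infty e^{-tZ}\bigl(Z\hat Q+\hat QZ\bigr)e^{-tZ}\,dt\ \in\ \mathcal K.\qquad∎
$$

### B. Bandwidth of local charges

We prove (4), which completes Theorem 1. Let $|u|,|v|\le1$. The local terms of $v\cdot Q$ have total norm at most $gn$. Fix one such term $O$, and expand $\operatorname{ad}^j_{u\cdot Q}(O)$ into nested commutators of local terms. Each new term must overlap the union of the preceding supports.

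*General case.* Before the $i$th commutator, this union has at most $ik$ sites. Thus $\|\operatorname{ad}_{u\cdot Q}^j(O)\|\le j!\,(2gk)^j\|O\|$. For $\kappa=1/(4gk)$, we obtain $N(\kappa)\le2gn$ and $e+\kappa N(\kappa)\le n$.

*Chains.* After being enlarged $l$ times, the union is an interval of length at most $k(l+1)$. The terms contained in it have total norm at most $gk(l+1)$. A term that overlaps and enlarges it contains one of its endpoints, so these terms have total norm at most $2g$.

With $\alpha=2gk$, it follows that $\|\operatorname{ad}_{u\cdot Q}^j(O)\|\le\|O\|\sum_la_{j,l}$, where

$$
a_{j+1,l}=\alpha(l+1)a_{j,l}+4g\,a_{j,l-1},\qquad a_{0,l}=\delta_{l0},\qquad a_{j,-1}=0.
$$

Differentiating in $\kappa$ verifies that

$$
\sum_ja_{j,l}\frac{\kappa^j}{j!}=\frac{e^{\alpha\kappa}}{l!}\Bigl[\frac2k\bigl(e^{\alpha\kappa}-1\bigr)\Bigr]^l.
$$

Take $\kappa=(\log\log n)/\alpha$ and sum over $l$. This gives $N(\kappa)\le gn^3\log n$ and $e+\kappa N(\kappa)\le n^4$.

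*Single-site charges.* Here $N(\kappa)\le gn\,e^{2g\kappa}$. Let $\kappa\to\infty$. ∎

### C. Proof of Theorem 2

We use two published results.

- **Gap stability** [24,25]. Consider qubits in a finite square of $\mathbb Z^2$, with $n_i=|1\rangle\langle1|_i$. Let each $V_i$ be Hermitian, of norm at most $1$, and supported in the $3\times3$ square centered at $i$. There is $\epsilon_0>0$, independent of the size and of the $V_i$, such that for $|\epsilon|\le\epsilon_0$ the operator $\sum_in_i+\epsilon\sum_iV_i$ has a unique ground state and a gap of at least $1/2$.
- **Hook formula** [26]. The vertices of a rooted tree of size $K$ can be ordered with every child before its parent in $K!/\prod_vh_v$ ways. Here $h_v$ counts $v$ and its descendants.

Fix $\epsilon=\min(\epsilon_0,1/4)$.

*One cluster.* Take a rooted tree with $K$ vertices, embedded in $\mathbb Z^2$ with nearest-neighbor edges. Call its root $o$. Let $\Pi_v$ project onto the configurations in which all children of $v$ are $1$ and its parent, if any, is $0$. Define

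$$
H_\pm=\sum_vn_v-\epsilon\sum_{v\ne o}\Pi_v\sigma_v^x\mp\epsilon\,\Pi_o\sigma_o^x. \tag{13}
$$

Then $H_-=\sigma_o^zH_+\sigma_o^z$. Their common ground energy obeys $-\epsilon K\le E_0\le0$. Put $\tilde H_\pm=H_\pm-E_0$. Apply gap stability in a surrounding square whose other qubits are decoupled. This gives unique ground states $\psi_\pm$, with

$$
\mathbb 1-|\psi_\pm\rangle\langle\psi_\pm|\le2\tilde H_\pm. \tag{14}
$$

Identify a configuration with its set of occupied vertices. Call it *legal* if it contains all children of each of its vertices. The projector onto legal configurations commutes with $H_+$. By continuity in the coupling, starting from the empty configuration at zero coupling, $\psi_+$ lies in its range. The allowed flips connect all legal configurations, so by the Perron–Frobenius theorem we can take the amplitudes $\psi_+(x)$ to be positive on them.

The only legal configuration containing $o$ is the full configuration $F$. Therefore

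$$
|\psi_\pm\rangle=\sqrt{1-p}\,|\chi\rangle\pm\sqrt p\,|F\rangle,
$$

where $p>0$ and $\chi$ is a unit vector with the root empty. Only the root can flip in $F$, so

$$
\tilde H_\pm|F\rangle=(K-E_0)|F\rangle\mp\epsilon|F\setminus o\rangle. \tag{15}
$$

**Lemma 3.** $\ (\epsilon/8)^K\big/\prod_vh_v\ \le\ \sqrt p\ \le\ \epsilon/K$.

*Proof.* Pairing (15) with $\psi_+$ gives the upper bound.

For a legal $x$, we have $|x|-E_0\le2K$. The eigenvalue equation and positivity then give

$$
\psi_+(x)\ge\frac{\epsilon}{2K}\sum_{v\in x:\ x\setminus v\ \text{legal}}\psi_+(x\setminus v).
$$

Some legal $x^*$ has amplitude at least $2^{-K/2}$. Its complement is a rooted subtree, possibly empty, of some size $K'$. By the hook formula, there are at least $K'!/\prod_vh_v$ legal orders in which to fill it. Iterating the last inequality gives

$$
\sqrt p\ \ge\ 2^{-K/2}\Bigl(\frac{\epsilon}{2K}\Bigr)^{K'}\frac{K'!}{\prod_vh_v}.
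$$

Now use $K'\le K$, $K^{K'}/K'!\le e^K$ and $2\sqrt2\,e<8$. ∎

Let $P$ project onto the span of $\chi$ and $F$. Define a decoder from the cluster to this two-dimensional space by

$$
\mathcal D_1(\rho)=P\rho P+\operatorname{tr}[(\mathbb 1-P)\rho]\,|\chi\rangle\langle\chi|.
$$

In this space, the unit vector $|u_\pm\rangle=\sqrt{1-p}\,|F\rangle\mp\sqrt p\,|\chi\rangle$ is orthogonal to $\psi_\pm$. A decoding error costs energy of order $K$:

**Lemma 4.** $\ \mathcal D_1^\dagger(|u_\pm\rangle\langle u_\pm|)\le3\tilde H_\pm/K$.

*Proof.* Let $\xi\perp\psi_\pm$ and $E=\langle\xi|\tilde H_\pm|\xi\rangle$. By (14), $\|\xi\|\le\sqrt{2E}$. By Cauchy–Schwarz, $|\langle F|\tilde H_\pm|\xi\rangle|\le\sqrt{(K-E_0)E}$. Equation (15) then gives

$$
\sqrt{1-p}\,|\langle u_\pm|\xi\rangle|=|\langle F|\xi\rangle|\le(1+\sqrt2\,\epsilon)\sqrt{E/K}.
$$

We have $\epsilon\le1/4$ and $p\le1/16$. Both $|u_\pm\rangle\langle u_\pm|$ and $\tilde H_\pm$ annihilate $\psi_\pm$, so it follows that $|u_\pm\rangle\langle u_\pm|\le2\tilde H_\pm/K$. Using (14) again,

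$$
\mathcal D_1^\dagger(|u_\pm\rangle\langle u_\pm|)=|u_\pm\rangle\langle u_\pm|+p(\mathbb 1-P)\le(2/K+2p)\tilde H_\pm.
$$

Finally, $2p\le1/K$ by Lemma 3. ∎

*Many clusters.* Let $\nu$ be the least positive even integer for which $t=(1-2p)^\nu\le2/3$. Since $(1-2p)^2>3/4$, we have $t\ge1/2$, and hence $\nu\le1/p$.

Take $\nu$ disjoint clusters. Let $Q_1$ be the sum of their operators $H_+$, and $Q_2$ the sum of their operators $H_-$. These charges have $k\le5$ and strength at most $2(1+5\epsilon)\le5$.

Let $\Psi_\pm=\psi_\pm^{\otimes\nu}$, with any remaining qubits in $|0\rangle$. These vectors have overlap $t$, and we let $\mathcal C$ be their span. The decoder $\mathcal D$ applies $\mathcal D_1$ to each cluster and resets the remaining qubits.

Suppose that $\mathcal N$ has tolerance $\Lambda$. The sum of the operators $\tilde H_\pm$ over all clusters then has expectation at most $\Lambda$ in $\mathcal N(\Psi_\pm)$. Lemma 4 and a union bound give

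$$
\langle\Psi_\pm|\,\mathcal D\mathcal N(\Psi_\pm)\,|\Psi_\pm\rangle\ge1-\eta,\qquad\eta=3\Lambda/K.
$$

Let $U$ be a Stinespring isometry of $\mathcal D\mathcal N$. There are unit vectors $\zeta_\pm$ with $\|U\Psi_\pm-\Psi_\pm\otimes\zeta_\pm\|\le\sqrt{2\eta}$. Because $U$ preserves the overlap $t\ge1/2$, we get $|1-\langle\zeta_+|\zeta_-\rangle|\le4\sqrt{2\eta}$. Thus, for $i,j\in\{+,-\}$,

$$
\bigl\|\mathcal D\mathcal N(|\Psi_i\rangle\langle\Psi_j|)-|\Psi_i\rangle\langle\Psi_j|\bigr\|_1\le6\sqrt{2\eta}.
$$

A unit vector $\sum_i\Psi_i\otimes r_i$ on $\mathcal C$ and a reference satisfies $(\sum_i\|r_i\|)^2\le2/(1-t)\le6$. Therefore

$$
\bigl\|(\mathcal D\mathcal N-\mathrm{id})|_{\mathcal C}\bigr\|_\diamond\le36\sqrt{2\eta}\le90\sqrt{\Lambda/K}. \tag{16}
$$

*Choice of tree.* For (c), take $K=1$. For (b), take a path rooted at one end, so that $\prod_vh_v=K!$. By Lemma 3, the clusters occupy $K\nu\le e^{O(K\log K)}$ sites. We can therefore take $K=\Omega(\log n/\log\log n)$.

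For (a), we use the standard H-shaped tree. We define $T_l$ recursively in a square of side $2^{l+1}-1$, with its root at the center and no other vertex in the root's column. Let $T_0$ be a single vertex.

To form $T_l$, place four copies of $T_{l-1}$ in the corners, leaving the middle row and column free. Join each of their roots vertically to the middle row, then along that row to the center. This adds at most $6\cdot2^l$ vertices, each with $h_v\le4^{l+1}$. The tree $T_L$ has $4^L\le K\le4^{L+1}$ vertices, and

$$
\sum_v\log h_v\le\sum_{l=1}^L4^{L-l}\cdot6\cdot2^l\,(l+1)\log4=O(K).
$$

So $\nu\le e^{O(K)}$, and the clusters fit in the lattice for some $K=\Omega(\log n)$. In each case, (16) gives (5).

*Consequences.* Suppose that the right side of (5) is less than $1$. A separable state has overlap at most $1/2$ with a maximally entangled state of $\mathcal C$ and a qubit, so it is at trace-norm distance at least $1$ from that state. Hence $\mathcal N$ is not entanglement breaking.

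By subadditivity and concavity of entropy, every $\gamma(q)$ restricts to a tensor power on the $\nu$ clusters. After decoding, suppose that each cluster is found in $F$ with probability $x$. The number of clusters found in $F$ is then odd with probability $[1-(1-2x)^\nu]/2$, which is at most $1/2$ because $\nu$ is even. The same bound holds for mixtures of the $\gamma(q)$.

In the state proportional to $\Psi_+-\Psi_-$, this number is odd with certainty. By (5), the output of $\mathcal N$ on this state cannot be such a mixture. ∎

### D. Proof of Theorem 3

For a channel of the form (2), concavity of the conditional entropy gives

$$
S(B|R)_{\mathcal G(\phi)}\ge\sum_ip_i\,s(q_i),\qquad p_i=\operatorname{tr}(M_i\phi_A). \tag{17}
$$

*Part (i).* For every channel and every state $\rho$, we have $S(\mathcal N)\le S(\mathcal N(\rho))\le s(\langle Q\rangle_{\mathcal N(\rho)})$. Using (1) and minimizing over $\rho$ gives the upper bound in (6).

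For the lower bound, start from the channel of Theorem 1. For each outcome, choose $q_i'\in W$ within $\Lambda$ of $q_i$ with $s(q_i')\ge s_*(\Lambda)$. Replace $q_i$ by

$$
q_i+(1-\Lambda_0/\Lambda)(q_i'-q_i).
$$

Each outcome moves by at most $\Lambda-\Lambda_0$, so the new channel has tolerance $\Lambda$. By concavity and nonnegativity of $s$, each new output has entropy at least $(1-\Lambda_0/\Lambda)s_*(\Lambda)$. Now apply (17).

*Part (ii).* We make the measurement precise by conserving one additional charge,

$$
Q_{J+1}=\frac1{gn}\sum_{j=1}^JQ_j^2.
$$

Expand it into the terms $\{Q_{j,I},Q_{j,I'}\}/(2gn)$. Those touching a given site have total norm at most $2\cdot g\cdot gn/(gn)=2g$. The enlarged family is therefore $2k$-local with strength $3g$.

Theorem 1 gives a POVM whose outcomes $(q_i,r_i)$ are attainable values of the enlarged family, and whose bias is at most $\Lambda_1$ on every state. Let $\mathcal G$ prepare $\gamma(q_i)$ on outcome $i$. Attainability implies $|q_i|^2\le gn\,r_i$. Since $|q|\le gn$,

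$$
\sum_ip_i|q_i-q|^2=\sum_ip_i|q_i|^2-|q|^2-2q\cdot\Bigl(\sum_ip_iq_i-q\Bigr)\le V+3gn\Lambda_1. \tag{18}
$$

We have $0\le s\le n\log d$, and $W$ contains the ball of radius $\delta n$ around $q$. It follows that

$$
s(q')\ge s(q)-\frac{\log d}{\delta}\,|q'-q|\qquad(q'\in W).
$$

Inside the ball this is concavity along a radius, and outside it the right side is negative. Combining with (17) and (18),

$$
S(B|R)_{\mathcal G(\phi)}\ge s(q)-\frac{\log d}{\delta}\sqrt{V+3gn\Lambda_1}. \tag{19}
$$

The same bound holds for $\mathcal T_\Lambda^{(\phi)}$, by optimality.

Write $\gamma(q)\propto e^{-\mu\cdot Q}$. Nonnegativity of $D(\gamma(q')\|\gamma(q))$ gives $0\le s(q')\le s(q)+\mu\cdot(q'-q)$. If $\mu\ne0$, taking $q'=q-\delta n\,\mu/|\mu|$ yields $|\mu|\le(\log d)/\delta$. For any channel $\mathcal N$ with tolerance $\Lambda$,

$$
\begin{aligned}
0\le D\bigl(\mathcal N(\phi)\,\|\,\gamma(q)\otimes\phi_R\bigr)
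&=s(q)+\mu\cdot\bigl(\langle Q\rangle_{\mathcal N(\phi)}-q\bigr)-S(B|R)_{\mathcal N(\phi)}\\
&\le s(q)+\frac{\log d}{\delta}\Lambda-S(B|R)_{\mathcal N(\phi)}.
\end{aligned}
$$

Together with (19), this proves both the near-optimality of $\mathcal G$ and (7). ∎
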